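# EXTENDED FORMULATIONS POLYNOMIAL IN Δ FOR INTEGER HULLS OF COGRAPHIC AND COFRAME CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the integer hull of a Δ-modular cographic translated cone in $\mathbb R^n$, given with an integer right-hand side, has an extended formulation of size polynomial in Δ and quadratic in $n$. Strict modularity is not assumed. If $q$ is the greatest common divisor of the maximal minors, the size is at most $12qn^2+21q(\Delta/q)^cn$ for a large absolute constant $c$. The case $q=\Delta$ recovers Bhardwaj's $O(\Delta n^2)$ bound. The same estimate holds whenever the linear relations among the constraints have a spanning set in which each constraint occurs at most twice, which allows nonregular row matroids. A fixed number of further inequalities through the apex keeps the size polynomial in Δ and the number of constraints. In contrast, one further variable can force size $2^{\Omega(\Delta)}$ in dimension $O(\Delta^2)$.

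## 1. INTRODUCTION

Bhardwaj [1] obtained extended formulations of size $O(\Delta n^2)$ for integer hulls of translated cones whose constraint matrix is strictly Δ-modular and has a cographic row matroid. This sharpened the $O(n^\Delta)$ bound of Paat, Walsh, and Xu [16]. We remove the strictness assumption and weaken the matroid assumption. The size remains quadratic in $n$ and polynomial in Δ.

Let $A\in\mathbb Z^{m\times n}$ have rank $n$, and put

$$P(A,b)=\{x\in\mathbb R^n:Ax\le b\},\qquad P_I(A,b)=\operatorname{conv}(P(A,b)\cap\mathbb Z^n).$$

For $b\in\operatorname{col}(A)$, the polyhedron $P(A,b)$ is a translated cone. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities needed to describe a polyhedron that maps affinely onto $P$. Equations are not counted.

Throughout, Δ is the largest absolute value of a maximal minor of $A$, $q$ is the greatest common divisor of these minors, and

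$$\delta=\Delta/q.$$

Thus $A$ is strictly Δ-modular exactly when $\delta=1$.

A *frame matrix* is a rational matrix with at most two nonzero entries in each column. We call $A$ *coframe* if $\operatorname{col}(A)=\ker W$ for some frame matrix $W$. Every matrix with a cographic row matroid is coframe (Lemma 15). The converse fails. For example, the frame matrix with rows $(1,0,-1,-1)$ and $(0,1,-1,-2)$ gives the nonregular row matroid $U_{2,4}$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $A\in\mathbb Z^{m\times n}$ have rank $n\ge1$, and let $b\in\mathbb Z^m\cap\operatorname{col}(A)$. If $A$ is coframe, and in particular if its row matroid is cographic, then*

$$\operatorname{xc}(P_I(A,b))\le 12\,q\,n^2+21\,q\,\delta^c\,n.\tag{1}$$

*Given a frame matrix $W$ with kernel $\operatorname{col}(A)$, the formulation can be built in time polynomial in Δ and the encoding length of $(A,b,W)$. In the cographic case, $W$ need not be supplied.*

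For $\delta=1$, the right side of (1) is at most $33\Delta n^2$, so Theorem 1 contains the bound $36\Delta n^2$ of [1, Theorem 1]. The estimate $33\Delta n^2$ persists without strictness whenever $n\ge\delta^{c-1}$. The coefficient of $n^2$ in (1) depends only on $q$, so the variation among the minors affects only the linear term. Our proof gives $c=1430$; we have not tried to optimize this value.

The theorem follows from a result on integer flows with gains. Let $W\in\mathbb Q^{V\times E}$ have columns $w_e$, and let $\Lambda(W)$ be the lattice they generate. The *height* of $W$ is

$$\delta(W)=\max\{[\Lambda(W):\Lambda(W_B)]: B\subseteq E\text{ is a column basis}\}.$$

When $\ker W=\operatorname{col}(A)$, the height equals $\Delta/q$. Given a finite abelian group Γ, labels $\gamma_e\in\Gamma$, and a target $g\in\Gamma$, set

$$S_g=\Big\{y\in\mathbb Z_{\ge0}^E:Wy=0,\ \sum_{e\in E}y_e\gamma_e=g\Big\},\qquad Q_g=\operatorname{conv}S_g.$$

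**Theorem 2.** *Let $W$ be a frame matrix of rank $r$ and height δ, and let $|\Gamma|=q$. There is an integral network flow polyhedron with at most*

$$q\,(2r+7\delta^c)\,|E|\tag{2}$$

*arcs that projects linearly onto $Q_g$ and whose integer points project onto $S_g$.*

For the incidence matrix of a directed graph, $\delta=1$, and this is [1, Theorem 2] up to a constant factor. In that case every solution is a sum of cycles, which can be traversed one at a time. Unequal entries destroy this decomposition. One copy of a column may need several copies of other columns to balance it, so a traversal must keep track of many unbalanced vertices.

Rescaling does not reduce the problem to [1] with a small group. Give weight two to all arcs of a connected graph, and add two opposite arcs of weight one. The weighted incidence matrix has height two. However, the ordinary integer circulations that are even on the original arcs form a sublattice of index $2^{n-1}$, where $n$ is the dimension of the circulation space.

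Instead, we find $O(\log\delta)$ vertices, called hubs, away from which a solution splits into simply described blocks. The Steinitz lemma orders these blocks so that the imbalance at the hubs stays in a bounded region. Since each block affects at most two hubs, that region contains only $\delta^{O(1)}$ relevant lattice points.

Exactness on integer points also lets us add constraints with no structure.

**Theorem 3.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n\ge1$, and let $b\in\mathbb Z^m\cap\operatorname{col}(A)$. Suppose that deleting $j$ rows of $A$ leaves a matrix whose column space is the kernel of a frame matrix. Then, with $q$ and δ computed from the whole matrix $A$,*

$$\operatorname{xc}(P_I(A,b))\le q\,(2\delta m)^{O(j+1)}.$$

Both $q$ and δ must enter these bounds polynomially. For $q$, this is [1, Proposition 36]. Proposition 18 shows it for δ, even for cographic matrices with $q=2$. Proposition 19 shows that Theorem 3 has no analogue for one additional column.

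| Hypotheses on $A$ | Upper bound on $\operatorname{xc}(P_I(A,b))$ |
|---|---|
| Strictly modular, cographic, Δ fixed | $O(n^\Delta)$ [16] |
| Cographic, $\Delta\le2$ | $O(n^2)$ [16] |
| Strictly modular, cographic | $36\Delta n^2$ [1] |
| Cographic or, more generally, coframe | $12qn^2+21q\delta^cn$ (Theorem 1) |
| Coframe after deleting $j$ rows | $q(2\delta m)^{O(j+1)}$ (Theorem 3) |

TABLE 1. Bounds for $b\in\mathbb Z^m\cap\operatorname{col}(A)$.

The closest earlier work is [1], from which we take the idea of joining all parts of a solution in one group-expanded network. It builds on the circulation formulations of Conforti, Fiorini, Huynh, and Weltge [7] and of Paat, Walsh, and Xu [16]. The slack-space reduction with a group of order $q$ is [16, Lemma 3]. That paper also observes that the cone is integral when $q=1$, which settles the non-strict bimodular case. The use of group elements as network states goes back to Gomory [10].

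Eisenbrand and Weismantel [8] use the Steinitz lemma to confine the partial sums of an integer solution to a small state space. Dynamic programs for Δ-modular systems with few equations appear in [6, 11]. Our number of equations is unrestricted, and the Steinitz lemma is applied only at the hubs. The count of hub states follows the contraction pattern of Borůvka's spanning tree algorithm [3].

Fiorini, Joret, Weltge, and Yuditsky [9] solve totally Δ-modular integer programs with two nonzeros per row or per column, for fixed Δ. Their Lemma 4 uses a triangular submatrix to find at most $\log_2\Delta$ columns meeting every row with an entry outside $\{0,\pm1\}$. We use a similar doubling argument. Bounded height is a weaker hypothesis, however, and it permits arbitrarily many rows with entries of different magnitudes (Example 7). We organize those rows by the principle that a graph whose spanning trees have few leaves consists mostly of paths; see Kleitman and West [14]. The height itself is a maximum-norm version of Schmidt's height of a subspace [17].

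Neither structural hypothesis of Theorem 1 can simply be omitted, even for $\Delta=2$. This is shown in [16, Section 6], using the lower bounds of [5, 13].

**1.1. Notation and organization.** Logarithms have base two, and $\mathbf e_v$ is a unit vector. An arc $(u,v)$ has incidence column $\mathbf e_v-\mathbf e_u$. A column *meets* the rows in its support. An integer vector is *primitive* if its entries have greatest common divisor one. A nonzero vector of a subspace is *elementary* if its support is inclusionwise minimal. We refer to [18] for lattices and flows and to [15] for matroids.

Section 2 reduces Theorem 2 to an ordering problem. Section 3 treats heights and counts lattice points. Section 4 finds the hubs, and Section 5 proves Theorem 2. Section 6 proves Theorems 1 and 3 and the lower bounds. Section 7 lists what remains open.

## 2. THE NETWORK EXTENSION

**2.1. Construction.** In this section $W$ is any rational matrix. A *transition* is a pair $(x,e)\in\mathbb Q^V\times E$. A sequence $e_1,\dots,e_j$ of columns *uses* the transitions

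$$(w_{e_1}+\dots+w_{e_{i-1}},\ e_i),\qquad 1\le i\le j.$$

An *ordering* of $y\in\mathbb Z^E_{\ge0}$ is a sequence in which each $e$ occurs $y_e$ times. A finite set $\mathcal T$ of transitions is *complete* if every $y\in\mathbb Z^E_{\ge0}$ with $Wy=0$ has an ordering that uses only members of $\mathcal T$. Matrices with the same kernel have linearly isomorphic families of columns, so complete sets transfer between them.

Given $\mathcal T$, form a directed multigraph $K$ with one arc

$$(x,a)\longrightarrow(x+w_e,\ a+\gamma_e)$$

for each $(x,e)\in\mathcal T$ and $a\in\Gamma$. Its nodes are the ends of these arcs, together with $(0,0)$ and $(0,g)$. Let $D_K$ be its incidence matrix, and put

$$\Phi_g=\{z\ge0:D_Kz=\mathbf e_{(0,g)}-\mathbf e_{(0,0)}\}.$$

Let $(\pi z)_e$ be the total flow on the arcs that come from column $e$.

**2.2. Exactness on integer points.**

**Lemma 4.** *If $\mathcal T$ is complete, then π maps the integer points of $\Phi_g$ onto $S_g$, and $\pi(\Phi_g)=Q_g$. In particular, $\operatorname{xc}(Q_g)\le q|\mathcal T|$.*

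*Proof.* Let $z\in\Phi_g$ be integral. The nodes of $K$ are elements of the group $\mathbb Q^V\times\Gamma$. Multiply each node by its balance and add. The result is

$$\sum_e(\pi z)_e\,(w_e,\gamma_e)=(0,g),$$

so $\pi z\in S_g$. Conversely, an ordering of $y\in S_g$ within $\mathcal T$ traces a walk from $(0,0)$ to $(0,g)$. Counting the arcs of this walk gives an integer point of $\Phi_g$ that projects to $y$.

By total unimodularity, $\Phi_g$ is the convex hull of its integer points. Hence $\pi(\Phi_g)=Q_g$. □

## 3. HEIGHTS OF FRAME MATRICES

**3.1. Deletion, contraction, and merging.** For $F\subseteq E$, let $W_F$ be the family of columns indexed by $F$. Let $W/F$ be the family of the other columns, taken modulo the span of $W_F$. Write $\mathcal L(W)=\ker W\cap\mathbb Z^E$.

**Lemma 5.** *Let $W$ be a rational matrix.*

1. *If the columns of $C$ form a basis of $\mathcal L(W)$, then $\delta(W)$ is the largest absolute value of a maximal minor of $C$, read as $1$ if the kernel is zero. In particular, the height depends only on the kernel.*
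2. *For every $F\subseteq E$, one has $\delta(W)\ge\delta(W_F)\,\delta(W/F)$.*
3. *Suppose that row $v$ has exactly two nonzero entries, in columns $e$ and $f$. Let $\alpha,\beta$ be coprime integers with $\alpha W_{ve}+\beta W_{vf}=0$. Replacing the two columns by $\alpha w_e+\beta w_f$ does not increase the height.*
4. *Every primitive elementary vector of the row space has entries of absolute value at most $\delta(W)$.*

*Proof.* For $B\subseteq E$ with $|B|=\operatorname{rank}W$, we have

$$\Lambda(W)/\Lambda(W_B)\cong\mathbb Z^E/(\mathcal L(W)+\mathbb Z^B).$$

The right side is the quotient of $\mathbb Z^{E\setminus B}$ by the projection of $\mathcal L(W)$. It is finite exactly when the minor of $C$ on the rows $E\setminus B$ is nonzero, and its order is then the absolute value of that minor. This proves part 1.

Let $B_1$ and $B_2$ be bases of $W_F$ and $W/F$. Passing to the quotient by the span of $W_F$ gives

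$$[\Lambda(W):\Lambda(W_{B_1\cup B_2})]=[\Lambda(W)\cap\operatorname{span}W_F:\Lambda(W_{B_1})]\cdot[\Lambda(W/F):\Lambda((W/F)_{B_2})].\tag{3}$$

The first factor is at least $[\Lambda(W_F):\Lambda(W_{B_1})]$, which proves part 2.

In part 3, every $y\in\mathcal L(W)$ has $(y_e,y_f)=(\alpha t,\beta t)$ for an integer $t$. A basis of $\mathcal L(W)$ therefore arises from a basis of the new kernel lattice by replacing one row with two nonzero integer multiples of it. Now apply part 1.

For part 4, let $u$ be such a vector and let $F$ be the complement of its support. The vectors of the row space that vanish on $F$ form a line. Hence $W/F$ is linearly isomorphic to the family of nonzero numbers $u_e$. That family has height $\max_e|u_e|$, and part 2 applies. □

We call the operation in part 3 *merging at $v$*. It takes frame matrices to frame matrices.

**3.2. Counting lattice points.** Dilating a $k$-dimensional polytope by $k$ multiplies its volume by $k^k$. For $k$ of order $\log\delta$, we cannot afford such a factor. The next lemma shows that frame matrices avoid it.

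**Lemma 6.** *If $U$ is a frame matrix with $k$ rows, then*

$$\big|\Lambda(U)\cap k\operatorname{conv}(\{0\}\cup\pm U)\big|\le49^k\,\delta(U).$$

*Proof. Contraction rounds.* We construct frame matrices $U_0=U,U_1,\dots$, always discarding zero rows. For each row $v$ of $U_i$, let $M_v$ be the largest absolute value in the row, attained in a column $e(v)$. Fix a linear order of the rows. For this order or its reverse, at least half of the rows $v$ are the last row met by $e(v)$. Use that order, call the set of these rows $R_i$, and put $F_i=\{e(v):v\in R_i\}$. The submatrix on $R_i\times F_i$ is triangular with diagonal entries $\pm M_v$.

Modulo the columns in $F_i$, each $\mathbf e_v$ with $v\in R_i$ is zero or a multiple of an earlier unit vector. By induction, it is zero or a multiple of a unit vector outside $R_i$. Thus $U_{i+1}=U_i/F_i$ is a frame matrix on the rows outside $R_i$. Continue until no row remains. Since $U_i$ has at most $k2^{-i}$ rows,

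$$\sum_i|R_i|\le k,\qquad \sum_i i\,|R_i|=\sum_{i\ge1}\sum_{h\ge i}|R_h|\le k.\tag{4}$$

Let $\Lambda_i$ be the lattice generated by the columns $F_i$ of $U_i$, and let $j_i$ be its index in $\Lambda(U_i)\cap\operatorname{span}\Lambda_i$. The union of the sets $F_i$ is a basis of $U$, so (3) gives $\prod_ij_i\le\delta(U)$.

*Counting one fiber.* Put $\mathcal X_i=\Lambda(U_i)\cap k\operatorname{conv}(\{0\}\cup\pm U_i)$, with the original value of $k$. The quotient map sends $\mathcal X_i$ into $\mathcal X_{i+1}$, and each fiber lies in $j_i$ cosets of $\Lambda_i$. Every column has at most two nonzero entries, so

$$\sum_{v\in R_i}|x_v|/M_v\le2k\qquad(x\in\mathcal X_i).$$

Parametrize one coset by the integer coefficients $z_v$ of the columns $e(v)$. Then $x_v/M_v$ equals $\pm z_v$ plus a function of the later coefficients. For all $\tau>0$ and real $\xi$, bounding a unimodal sum by its largest term plus the integral gives

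$$\sum_{z\in\mathbb Z}\exp(-\tau|z+\xi|)\le1+2/\tau.$$

Summing over the coefficients from earliest to latest, we find that the sum of $\exp(-\tau\sum_{v\in R_i}|x_v|/M_v)$ over the coset is at most $(1+2/\tau)^{|R_i|}$. Each point of $\mathcal X_i$ in the coset contributes at least $\exp(-2k\tau)$. Therefore

$$|\mathcal X_i|\le j_i\exp(2k\tau)\,(1+2/\tau)^{|R_i|}\,|\mathcal X_{i+1}|.$$

Take $\tau=2^{-i-2}$ in round $i$, so that $1+2/\tau\le9\cdot2^i$. The last set $\mathcal X_i$ is a single point. Multiplying the inequalities and using (4) gives

$$|\mathcal X_0|\le\delta(U)\exp(k)\,9^k\,2^k\le49^k\delta(U).\qquad\square$$

## 4. HUBS AND CORRIDORS

**4.1. Full sets.** Let $W$ be a frame matrix of height δ, and put $\ell=\log\delta$. First delete dependent rows. Each remaining row is a sum of elementary vectors of the row space whose supports lie in its own support. At least one summand can replace the row without changing the row space. This replacement creates no new nonzero entries.

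In Sections 4 and 5, we may therefore assume that *the rows of $W$ are linearly independent, primitive, and elementary.* In particular, $|V|=\operatorname{rank}W$.

Let $G$ be the multigraph on $V$ with one edge for each column that has two nonzero entries. For $X\subseteq V$, write $\delta(X)$ for the height of the columns supported in $X$. Call $X$ *full* if those columns span $\mathbb Q^X$. We use four facts.

- **(F1)** Unions of full sets are full. If $X$ is full, so is the vertex set of each component of $G[X]$.
- **(F2)** Let $X$ be full and $v\notin X$. If some column supported in $X+v$ meets $v$, then $X+v$ is full. If two such columns have different absolute values in row $v$, then $\delta(X+v)\ge2\delta(X)$.
- **(F3)** The function $\delta(X)$ is monotone. For disjoint $X,X'$, one has $\delta(X\cup X')\ge\delta(X)\delta(X')$.
- **(F4)** The set $V$ is full, and so is $V-v$ for every $v$.

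Fact (F1) and the first part of (F2) follow from the definition. For the second part of (F2), contract the columns supported in $X$. The two given columns become nonzero multiples of $\mathbf e_v$ of different magnitudes, and such a pair has height at least two. Lemma 5(2) gives the claim, and it also gives (F3). Fact (F4) holds because the rows are independent and elementary.

A vertex is *uniform* if all nonzero entries in its row have the same absolute value, and *mixed* otherwise. Let $T$ be the set of mixed vertices. A *piece* is the vertex set of a component of $G-T$. Its *attachments* are its neighbors in $T$. By (F4) and (F1),

$$\text{every piece with at most one attachment is full.}\tag{5}$$

Let $H$ be the simple graph on $T$ in which two vertices are adjacent if they are adjacent in $G$ or are attachments of a common piece.

**Example 7** (Many mixed vertices). Take a cycle of even length $2j$, give its edges the weights one and two alternately, and replace each edge by two opposite arcs of that weight. The product of the weights on a spanning tree is $2^j$ or $2^{j-1}$. The weighted incidence matrix therefore has height two, although every vertex is mixed.

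Thus $|T|$ cannot be bounded in terms of δ. We show instead that all but $O(\ell)$ mixed vertices lie along chains like the one in this example.

**4.2. Spanning trees have few leaves.**

**Lemma 8.** *If $G$ is connected and $T\ne\emptyset$, then every spanning tree of $H$ has at most $2\ell+2$ leaves.*

*Proof.* Let $L$ be the set of leaves. We may assume that $|L|\ge3$.

*Finding a full set.* Let $X_0$ consist of $T\setminus L$ and all pieces with an attachment in $T\setminus L$. Then $G[X_0]$ is connected, and each $v\in L$ is joined to $X_0$ by an edge $e_v$. Start with a spanning tree of $G[X_0]$ and add the edges $e_v$. For each remaining piece, add a spanning tree of the piece and one edge to an attachment. This gives a spanning tree of $G$. Deleting $X_0$ from it leaves one subtree for each vertex of $L$.

The $|V|-1$ tree columns are independent. By (F4), some column $f$ completes them to a nonsingular matrix. Let $X_1$ be the union of $X_0$ and the subtrees met by $f$, of which there are at most two. Expand the determinant along the rows of the other subtrees, leaves first. What remains is a nonsingular matrix with row set $X_1$ whose columns are supported in $X_1$. Hence $X_1$ is full.

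Add to $X_1$ every full piece and every piece with an attachment in $X_1$. The set remains full by (F1) and (F2). Put $L'=L\setminus X_1$, so that $|L'|\ge|L|-2$.

*Doubling the height.* Each $v\in L'$ is mixed, so it is met by a column $f_v$ with $|W_{vf_v}|\ne|W_{ve_v}|$. Define a vertex $u_v\in T-v$ as follows. If the other end of $f_v$ is mixed, let $u_v$ be that end. If the other end lies in a piece that is not full, let $u_v$ be another attachment of that piece, which exists by (5). In the remaining cases, $f_v$ is already supported in $X_1+v$, and we leave $u_v$ undefined.

Fix an order of $L'$. For this order or its reverse, at least half of the vertices $v$ have $u_v$ undefined, outside $L'$, or earlier than $v$. Add the vertices of $L'$ to $X_1$ in that order, following each by all pieces attached to it. The edges $e_v$ keep the set full. For each vertex $v$ in the half just described, both $e_v$ and $f_v$ are supported in the current set once $v$ is added. By (F2), the height at least doubles at that step. Hence $|L'|/2\le\ell$. □

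Let $Z_0$ consist of the vertices of $H$ whose degree is not two, together with one vertex from each component of $H$ that is a cycle.

**Lemma 9.** *One has $|Z_0|\le18\ell$, and $H-Z_0$ is a disjoint union of $p\le22\ell$ paths.*

*Proof.* By (F3), it suffices to treat each component of $G$ that has a mixed vertex, using its own height. So assume that $G$ is connected and $T\neq\emptyset$. Applying (F2) to $V-v$ for a mixed vertex $v$ gives $\ell\ge1$. This settles the case $|T|=1$, and we assume $|T|\ge2$.

Define the *excess* of a forest as $\sum_v\max(0,\deg v-2)$. A tree with at least two vertices has two more leaves than its excess. Every forest in $H$ extends to a spanning tree, so its excess is at most $2\ell$ by Lemma 8.

As long as some uncovered vertex has at least three uncovered neighbors, cover it and all those neighbors by a star. Let $a\le2\ell$ be the total excess of the stars. They have at most $4a$ vertices and at most $3a$ leaves. Each uncovered vertex of degree at least three in $H$ is adjacent to a leaf of a star. Attach it to such a leaf. If there are $a'$ such vertices, the resulting forest has excess at least $a+(a'-3a)$. Thus $a'\le2\ell+2a$, and $H$ has at most $4a+a'\le14\ell$ vertices of degree at least three.

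By Lemma 8, at most $2\ell+2\le4\ell$ vertices have degree one. If $H$ is a cycle, then $|Z_0|=1$. In all cases, $|Z_0|\le18\ell$.

The components of $H-Z_0$ are paths. Suppressing them gives a connected multigraph on $Z_0$, with one edge or loop for each path. A spanning tree of this multigraph uses at most $|Z_0|-1$ of the paths. Attach each unused path at just one end. This gives a spanning tree of $H$ with a leaf on every unused path. Hence $p\le|Z_0|-1+2\ell+2\le22\ell$. □

**4.3. Counting irregular links.** Consider a component $v_0v_1\cdots v_s$ of $H-Z_0$ with $s\ge2$. For $1\le i\le s$, its *link* $X_i$ consists of $v_{i-1}$, $v_i$, and all pieces whose attachments form a nonempty subset of $\{v_{i-1},v_i\}$.

Every edge of the path has an interior vertex as an end, and the two neighbors of that vertex are nonadjacent. So no edge of the path lies in a triangle of $H$. Since the attachments of a piece form a clique in $H$, links have the following properties.

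- The graph $G[X_i]$ is connected.
- A column meeting a piece of $X_i$ is supported in $X_i$.
- For $0<i<s$, a column meeting $v_i$ is supported in $X_i$ or in $X_{i+1}$.
- Two links are disjoint unless they are consecutive on the same path.

Call $X_i$ *regular* if its rows can be multiplied by nonzero numbers so that the nonzero columns supported in $X_i$ form the incidence matrix of a directed multigraph. A regular link is not full.

**Lemma 10.** *At most $5\ell+3p$ links are not regular.*

*Proof. Links that are not full.* Suppose that $X_i$ is not full. By connectivity and (F2), it has no nonempty full subset. So each nonzero column supported in $X_i$ has two nonzero entries. By (5), each piece of $X_i$ is attached to both $v_{i-1}$ and $v_i$.

Choose a nonzero $\sigma\in\mathbb Q^{X_i}$ orthogonal to these columns. By connectivity, σ has no zero entry. After row $u$ is multiplied by $\sigma_u$, each column $e$ becomes a positive multiple $\mu_e$ of an incidence column. If all $\mu_e$ are equal, the link is regular.

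Otherwise, two edges $e,f$ with a common end $v$ have $\mu_e\ne\mu_f$. This end is mixed, so $v\in\{v_{i-1},v_i\}$, and $G[X_i-v]$ is connected. Extend a spanning tree of $G[X_i-v]$ once by $e$ and once by $f$. The lattice indices of the two resulting bases have ratio $\mu_e/\mu_f\neq1$. Hence $\delta(X_i)\ge2$.

The links with even index, over all paths, are pairwise disjoint, and so are those with odd index. By (F3), at most $2\ell$ links are neither full nor regular.

*Full links.* Suppose that a path has $f\ge1$ full links. Select the first, fourth, seventh, and so on. This gives $j=\lceil f/3\rceil$ indices $i_1<\dots<i_j$ with gaps of at least three. Put $u_h=v_{i_h+1}$ for $1\le h<j$, and let

$$X=(X_1\cup\dots\cup X_s)\setminus\{u_1,\dots,u_{j-1}\}.$$

Every component of $G[X]$ contains a selected link or is a piece with a single attachment. Hence $X$ is full, by (F1), (F2), and (5). Each $u_h$ is mixed, and every column meeting it is supported in $X+u_h$. Restoring these vertices one at a time gives

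$$\delta(X_1\cup\dots\cup X_s)\ge2^{j-1}.$$

These unions are disjoint for different paths, so the numbers $j-1$ sum to at most $\ell$. Since $f\le3(j-1)+3$, there are at most $3\ell+3p$ full links. □

Let $Z$ consist of $Z_0$, the ends of all paths of $H-Z_0$, and the two mixed vertices of each irregular link. The members of $Z$ are the *hubs*. Lemmas 9 and 10 give

$$k:=|Z|\le18\ell+2p+2(5\ell+3p)\le204\,\ell.\tag{6}$$

A *corridor* is a subpath of $H-Z_0$ with at least two edges whose ends are hubs and whose interior vertices are not. All its links are regular. Its *inner vertices* are the vertices of its links other than its two ends. Its *columns* are the nonzero columns supported in one of its links. These are exactly the columns that meet an inner vertex.

Two regular links share at most one vertex, so no column belongs to two links of corridors. Every mixed vertex outside $Z$ is an inner vertex of a corridor. Consequently,

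$$\begin{gathered}\text{a vertex outside }Z\text{ that is met by a noncorridor column}\\ \text{is uniform and is met by no corridor column.}\end{gathered}\tag{7}$$

## 5. ORDERING THE COLUMNS

**5.1. Crossing a corridor.** Renumber a corridor $C$ as $v_0\cdots v_s$, with links $X_1,\dots,X_s$. Let $\sigma^i$ be the row scaling that turns link $i$ into a directed multigraph $D_i$, and put

$$d_i=\mathbf e_{v_i}/\sigma^i_{v_i}-\mathbf e_{v_{i-1}}/\sigma^i_{v_{i-1}}.$$

The columns of a directed path in $D_i$ from $v_{i-1}$ to $v_i$ sum to $d_i$. For a path in the opposite direction, they sum to $-d_i$.

Up to sign, there is a unique primitive vector $\kappa\in\mathbb Z^s$ such that

$$x_C=\kappa_1d_1+\dots+\kappa_sd_s$$

vanishes at $v_1,\dots,v_{s-1}$. No entry of κ is zero, and $x_C$ is supported on the hubs $v_0,v_s$. Let $W'$ be obtained from $W$ by replacing the columns of each corridor $C$ with the single column $x_C$.

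**Lemma 11.** *One has $\delta(W')\le\delta$. For every corridor, $\|\kappa\|_\infty\le\delta$.*

*Proof.* In each corridor, choose an undirected path of $G$ from $v_0$ to $v_s$ through the links, and delete the other corridor columns. Merge successively at the interior vertices of this path. The final column is a combination of the path columns that has primitive coefficients and vanishes at all interior vertices. Such a combination is unique up to sign. Its coefficients on link $i$ are $\pm\kappa_i$, and it equals $\pm x_C$. Lemma 5(2) and (3) give $\delta(W')\le\delta$.

For the second claim, let $I$ be the set of inner vertices of the corridor. We first show that $V\setminus I$ is full. If not, some nonzero $\rho\in\mathbb Q^{V\setminus I}$ is orthogonal to all columns supported in $V\setminus I$. Extend ρ to $X_1-v_1$ as a multiple of $\sigma^1$. Then, for $i=s,s-1,\dots,2$, extend it to $X_i-v_1$ as a multiple of $\sigma^i$. At each step, exactly one value on the new set has already been prescribed. The extended vector is nonzero and orthogonal to all columns supported in $V-v_1$, contrary to (F4).

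Now contract the columns supported in $V\setminus I$, and keep only the columns of the chosen path. The kernel lattice of this family is generated by the primitive vector with entries $\pm\kappa_i$. By Lemma 5(1) and (2), $\|\kappa\|_\infty\le\delta$. □

For a sign $\varepsilon$, a *crossing* of $C$ is a sequence of columns of the following form. For $i=1,\dots,s$ in turn, it lists $|\kappa_i|$ directed paths in $D_i$, each from its start to its end. These paths run from $v_{i-1}$ to $v_i$ if $\varepsilon\kappa_i>0$, and from $v_i$ to $v_{i-1}$ otherwise. The columns of a crossing sum to $\varepsilon x_C$.

**5.2. Decomposition into blocks.** A *trail* is a sequence of columns $e_1,\dots,e_j$ together with vertices $u_1,\dots,u_{j-1}$ such that consecutive vertices are distinct and

$$W_{u_ie_i}=-W_{u_ie_{i+1}}\ne0\qquad(1\le i<j).$$

Columns may repeat. For $j\ge2$, let $h$ be $w_{e_1}$ with its entry at $u_1$ replaced by zero. Cancellation gives

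$$w_{e_1}+\dots+w_{e_i}=h-W_{u_ie_{i+1}}\mathbf e_{u_i}\qquad(1\le i<j).\tag{8}$$

The trail is *closed* if $j\ge2$ and some vertex $u_0\notin\{u_1,u_{j-1}\}$ has $W_{u_0e_j}=-W_{u_0e_1}\ne0$. Its columns then sum to zero.

The trail is *open* if it has no corridor column, no $u_i$ is a hub, and all nonzero entries of its columns other than those cancelled at the $u_i$ lie at hubs. A *block* is an open trail or a crossing. The sum of a block is supported on at most two hubs.

**Lemma 12.** *Let $y\in\mathbb Z^E_{\ge0}$ satisfy $Wy=0$. The multiset with $y_e$ copies of each column $e$ can be partitioned into closed trails and blocks. Each closed trail either is a directed cycle in a link of a corridor, or avoids all hubs and all corridor columns.*

*Proof.* Fix a corridor. The equations at the pieces of link $i$ say that $y$ restricts to a flow in $D_i$ with conservation away from $v_{i-1}$ and $v_i$. Let $t_i\in\mathbb Z$ be its net value from $v_{i-1}$ to $v_i$. This flow decomposes into directed cycles and $|t_i|$ directed paths, whose direction is given by the sign of $t_i$.

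The equations at $v_1,\dots,v_{s-1}$ say that $\sum_it_id_i$ vanishes there. Hence $(t_1,\dots,t_s)=t\kappa$ for an integer $t$. The paths can therefore be grouped into $|t|$ crossings.

Next consider the copies of noncorridor columns. By (7), each vertex outside $Z$ has equally many positive and negative entries among these copies, all of one magnitude. Pair the positive entries with the negative entries. Each copy takes part in at most two pairs, so the pairing arranges the copies into cycles and paths. These are closed trails and open trails, respectively. □

**Lemma 13.** *There are sets of transitions $\mathcal T_0$ and $\mathcal T_1$, independent of $y$, with*

$$|\mathcal T_0|\le2|V||E|,\qquad|\mathcal T_1|\le(4k+3)\,\delta\,|E|,$$

*such that every closed trail from Lemma 12, or its reversal, uses only $\mathcal T_0$, and every block uses only $\mathcal T_1$.*

*Proof.* Reverse a closed trail if necessary so that $\alpha=W_{u_0e_1}>0$. By (8), each of its transitions has the form

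$$(\alpha\mathbf e_{u_0}-W_{ue}\mathbf e_u,\ e),$$

where $e$ meets $u$. The first transition has this form with $u=u_0$. The number α is determined by $u_0$ and $e$. It is $1/|\sigma^i_{u_0}|$ if $e$ lies in link $i$ of a corridor, and otherwise it is the common magnitude in the uniform row $u_0$. There are at most $2|V||E|$ choices of $(u_0,e,u)$.

In an open trail, the vector $h$ in (8) is zero or has the form $W_{vf}\mathbf e_v$ with $v\in Z$. By Lemma 5(4), there are at most $2k\delta+1$ such vectors. Including $(0,e)$, each noncorridor column thus occurs in at most $2(2k\delta+1)+1\le(4k+3)\delta$ transitions.

In a crossing, the partial sum before a column $e$ of link $i$ is determined by $e$, the sign $\varepsilon$, and the number of paths already completed in that link. Indeed, the sum of the unfinished path depends only on its start and on the tail of $e$. By Lemma 11, each corridor column occurs in at most $2\delta$ transitions. □

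**5.3. The hub states and the size bound.** Let $U$ be the frame matrix with row set $Z$ whose columns are the distinct sums of blocks.

**Lemma 14.** *One has $\delta(U)\le2^k\delta$.*

*Proof.* Contract the columns of $W'$ that meet no hub, and call the result $W''$. Lemmas 5 and 11 give $\delta(W'')\le\delta$. The quotient map is injective on vectors supported in $Z$, so we may identify $U$ with its image.

The sum of a crossing is, up to sign, a column of $W''$. In an open trail, all columns except the first and last avoid the hubs. Thus each column of $U$ is, up to sign, a sum of at most two columns of $W''$.

Let $x_1,\dots,x_j$ be a column basis of $U$, where $j\le k$. Complete it by columns of $W''$ to a basis of the span of $W''$. The index of $\sum_i\mathbb Zx_i$ in $\Lambda(U)$ is at most the index in $\Lambda(W'')$ of the lattice generated by the completed basis. The latter index is the absolute value of a determinant, computed in a lattice basis of $\Lambda(W'')$. Expanding $x_1,\dots,x_j$ by multilinearity gives at most $2^j$ determinants, each of absolute value at most $\delta(W'')$. □

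We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov [12]: *vectors of norm at most one in a $d$-dimensional normed space whose sum is zero can be ordered so that every partial sum has norm at most $d$.*

*Proof of Theorem 2.* Put

$$\mathcal X=\Lambda(U)\cap k\operatorname{conv}(\{0\}\cup\pm U),\qquad
\mathcal T=\mathcal T_0\cup\{(x+x',e):x\in\mathcal X,\ (x',e)\in\mathcal T_1\}.$$

We claim that $\mathcal T$ is complete. Decompose a solution $y$ by Lemma 12, and list the closed trails first. Each starts and ends with partial sum zero, so this part uses only $\mathcal T_0$.

The sums of the blocks add up to zero. They lie in $\operatorname{conv}(\{0\}\cup\pm U)$, which is the unit ball of a norm on a space of dimension at most $k$. Order the blocks by the Steinitz lemma. Each block then starts at a point of $\mathcal X$, and Lemma 13 shows that its transitions lie in $\mathcal T$. This proves the claim.

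Lemmas 6 and 14 give $|\mathcal X|\le98^k\delta$. Since $(4k+3)98^k\le7\cdot2^{7k}$ for all integers $k\ge0$, inequality (6) yields

$$|\mathcal T|\le2|V||E|+7\cdot2^{7k}\delta^2|E|\le(2r+7\delta^{1430})\,|E|.\tag{9}$$

Lemma 4 completes the proof, with $c=1430$. □

The construction takes time polynomial in δ and the encoding length of $W$, apart from the expansion by Γ. Gaussian elimination finds the elementary rows. Regularity of a link is tested by propagating a row scaling along a spanning tree. This determines $Z$, the corridors, $\mathcal T_0$, and $\mathcal T_1$. The possible first and last columns of open trails, and hence $U$, are found by reachability on pairs consisting of a column and one of its ends. Finally, the proof needs only the points of $\mathcal X$ that can be reached from zero by adding columns of $U$ without leaving $\mathcal X$. A graph search finds them, using linear programming to test membership.

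## 6. COGRAPHIC AND COFRAME INTEGER HULLS

**6.1. The slack space.**

**Lemma 15.** *If the row matroid of $A$ is cographic, then $A$ is coframe, and a frame matrix with kernel $\operatorname{col}(A)$ can be found in polynomial time.*

*Proof.* Let $R$ be a rational matrix with kernel $\operatorname{col}(A)$. Its column matroid is dual to the row matroid of $A$, and so is graphic. A graph with this cycle matroid can be found in polynomial time [2]. Let $D$ be the incidence matrix of an orientation of it.

By the theorem of Brylawski and Lucas [4] (see also [15, Section 6.6]), any two rational representations of a binary matroid differ by row operations and nonzero column scalings. Thus a column scaling of $D$ has the same kernel as $R$. The scaling factors are obtained by comparing the standard forms of $D$ and $R$ with respect to a common basis. □

The next lemma is the reduction of [16, Lemma 3], with the height recorded.

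**Lemma 16.** *Let $b\in\mathbb Z^m\cap\operatorname{col}(A)$, and let $W$ be any rational matrix with kernel $\operatorname{col}(A)$. Then $\delta(W)=\Delta/q$. There are an abelian group Γ of order $q$, labels $\gamma_e$, and a target $g$ such that $x\mapsto b-Ax$ is an affine isomorphism from $P_I(A,b)$ onto $Q_g$.*

*Proof.* Let the columns of $C$ form a basis of $\mathcal L(W)$. Then $A=CM$ for an integer square matrix $M$. The lattice $\mathcal L(W)$ is a direct summand of $\mathbb Z^m$, so the maximal minors of $C$ have greatest common divisor one. Hence $q=|\det M|$, and Lemma 5(1) gives $\Delta=q\,\delta(W)$.

The group $\Gamma=\mathcal L(W)/A\mathbb Z^n$ has order $q$. Extend the quotient map by zero on a complementary summand to obtain $\varphi:\mathbb Z^m\to\Gamma$. Let $\gamma_e=\varphi(\mathbf e_e)$ and $g=\varphi(b)$. Since $b\in\mathcal L(W)$, an integer vector $y$ lies in $b-A\mathbb Z^n$ exactly when $Wy=0$ and $\varphi(y)=g$. The injective map $x\mapsto b-Ax$ therefore sends $P(A,b)\cap\mathbb Z^n$ onto $S_g$. □

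**6.2. Removing short rows.** Deleting redundant inequalities from $A$ can increase $q$. We instead simplify $W$ and keep the group fixed.

**Lemma 17.** *Let $W$ be a labeled frame matrix whose kernel has dimension $n$. Then $Q_g$ is linearly isomorphic to the corresponding hull for a frame matrix with at most $3n$ columns, rank at most $2n$, and height at most $\delta(W)$, labeled by the same group.*

*Proof.* Suppose that a row has one nonzero entry, or exactly two nonzero entries of the same sign. The corresponding variables vanish on $S_g$, so delete their columns.

Suppose that a row has exactly two nonzero entries, of opposite signs, in columns $e$ and $f$. Merge at this row with positive coprime coefficients $\alpha,\beta$, and give the new column the label $\alpha\gamma_e+\beta\gamma_f$. The substitution $(y_e,y_f)=(\alpha t,\beta t)$ is a bijection between the old and new solution sets.

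Neither operation increases the dimension of the kernel. By Lemma 5, neither increases the height. When no operation applies, every nonzero row has at least three nonzero entries. If the final matrix has rank $r$ and $m'$ columns, then $3r\le2m'$ and $m'-r\le n$. Hence $m'\le3n$ and $r\le2n$. □

*Proof of Theorem 1.* Apply Lemmas 16 and 17, and then Theorem 2. The number of inequalities is at most

$$q\,(4n+7\delta^c)\cdot3n=12qn^2+21q\delta^cn.$$

Lemma 15 supplies $W$ in the cographic case. The group and the labels are computed from Hermite and Smith normal forms.

Each column produced in Lemma 17 is a combination of original columns. Its coefficient vector is the primitive generator of the kernel of a submatrix of $W$, so it has polynomial encoding length. The remaining steps were shown to be polynomial at the end of Section 5. □

**6.3. Additional inequalities.**

*Proof of Theorem 3.* Let $F$ index the $j$ deleted rows of $A$. Take the given frame matrix, add zero columns indexed by $F$, and call the result $W_0$. If $W$ has kernel $\operatorname{col}(A)$, then the given frame matrix has the same kernel as $W/F$. Hence $\delta(W_0)\le\delta$. By (9), $W_0$ has a complete set $\mathcal T$ of size $N\le9\delta^cm^2$.

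The rows of $W_0$ span a subspace of codimension at most $j$ in the row space of $W$. Complete them by at most $j$ primitive elementary vectors of that row space, and collect these in a matrix $R$. By Lemma 5(4), the entries of $R$ have absolute value at most δ.

Let $y\in\mathbb Z^m_{\ge0}$ satisfy $W_0y=0$ and $Ry=0$. Write $y$ as a sum of nonzero nonnegative integer solutions $z$ of $W_0z=0$, none of which is a sum of two such solutions. Order each $z$ within $\mathcal T$. The partial sums before the successive steps are distinct, since a repetition would split $z$. Thus $\|z\|_1\le N$ and $\|Rz\|_\infty\le\delta N$.

The vectors $Rz$ sum to zero. Concatenate the orderings in the order given by the Steinitz lemma for the maximum norm. Every partial sum in the rows of $R$ then has maximum norm at most $(j+1)\delta N$. So the matrix formed by $W_0$ and $R$ has a complete set of size at most

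$$N\,\big(2(j+1)\delta N+1\big)^j\le(2\delta m)^{O(j+1)}.$$

Its kernel is $\operatorname{col}(A)$, and Lemmas 4 and 16 finish the proof. □

**6.4. Lower bounds.** Let $G_k$ be the bipartite multigraph with $k$ vertices on each side and one red and one blue edge between every left and right vertex. Jia, Svensson, and Yuan [13, Theorem 1.2] prove that the convex hull $P_k$ of its perfect matchings with an odd number of red edges has $\operatorname{xc}(P_k)=2^{\Omega(k)}$. As in [1, Proposition 36], we realize $P_k$ as a face of an integer hull.

Both examples start from a matrix $W$ with some red columns and a vector $b\in\mathcal L(W)$ whose red coordinates have odd sum. Let the columns of $A$ be a basis of the sublattice of $\mathcal L(W)$ on which this sum is even. The proof of Lemma 16 gives $q=2$ and $\Delta=2\delta(W)$. It also identifies $P_I(A,b)$ with

$$Q=\operatorname{conv}\{y\in\mathbb Z^E_{\ge0}:Wy=0,\ \text{the red coordinates of }y\text{ have odd sum}\}.$$

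**Proposition 18.** *For every power of two $k\ge2$, there are a matrix $A$ with cographic row matroid and an integer $b\in\operatorname{col}(A)$ such that $q=2$, $\delta\le2^{32k}$, $n=O(k^2)$, and $\operatorname{xc}(P_I(A,b))\ge2^{\Omega(k)}$.*

*Proof.* An arc $(u,v)$ of weight μ will have the column $\mu(\mathbf e_v-\mathbf e_u)$. The column matroid of $W$ is then graphic, so the row matroid of $A$ is cographic.

A *splitter* of scale $a$ has three vertices $p_0,p_1,p_2$. An input arc of weight $10a$ enters $p_0$. The arcs $(p_0,p_1)$, $(p_0,p_2)$, and $(p_2,p_1)$ have weights $3a$, $7a$, and $2a$. An output arc of weight $5a$ leaves each of $p_1$ and $p_2$. Each of the equations $10=3x+7x'$ and $7=2x+5x'$ has the unique nonnegative integer solution $(1,1)$. So if the input is used once, every arc of the splitter is used once.

Orient $G_k$ from left to right, and give its arcs weight five. Build a complete binary tree of $k-1$ splitters with root input of weight $5k$, and let its $k$ final outputs enter the left vertices. Attach a reversed copy of this tree to the right vertices. Identify the two root inputs to form one return arc, and denote its multiplicity by $t$.

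The graph without the return arc is acyclic, so $t\ge1$ on $Q$. If $t=1$, every splitter arc is used once, and the arcs used in $G_k$ form a perfect matching. Every perfect matching extends in this way. This supplies $b$, and shows that the face $t=1$ of $Q$ is isomorphic to $P_k$.

There are fewer than $8k$ vertices and $O(k^2)$ arcs. After row scaling, all entries are integers of absolute value at most ten. Each column then has Euclidean norm less than $16$. Hadamard's inequality gives $\delta(W)\le16^{8k}$. □

Consequently, no bound $f(q)\,\delta^{o(1)}n^{O(1)}$ holds for all cographic cones. In particular, the second term in (1) cannot be dropped.

**Proposition 19.** *For every $k\ge2$, there are a matrix $A$ and an integer $b\in\operatorname{col}(A)$ with $\Delta<4k$, $n\le2k^2$, and $\operatorname{xc}(P_I(A,b))\ge2^{\Omega(k)}$, such that*

1. *deleting one column of $A$ leaves a strictly $2$-modular matrix with cographic row matroid, and*
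2. *$\operatorname{col}(A)$ is the kernel of a matrix with at most three nonzero entries per column.*

*Proof.* Let $D$ be the incidence matrix of $G_k$, oriented from left to right. Let $d$ equal $-1$ on the left vertices and $1$ on the right vertices. Take $W=[D\ \ {-d}]$, and denote the last variable by $t$. Again $t\ge1$ on $Q$, the face $t=1$ is $P_k$, and any vertex of this face can serve as $b$.

The rank of $W$ is $2k-1$, so $n\le2k^2$. Delete one dependent row. Since $D$ is totally unimodular, expansion along the last column bounds every maximal minor by $2k-1$. Hence $\Delta\le4k-2$.

Choose the basis $A$ so that its first $n-1$ columns generate the vectors of $A\mathbb Z^n$ with $t=0$. These vectors form a sublattice of index two in $\mathcal L(D)$. This gives property 1.

Finally, replace $t$ by one copy for each vertex, and join the copies by a path of equations stating that they are equal. Each copy occurs in at most three equations. This change only repeats one row of $(A,b)$. It therefore gives property 2 and preserves the other assertions. □

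## 7. CONCLUDING REMARKS

The factorization $\Delta=q\delta$ separates two parts of the formulation. The factor $q$ is the order of the congruence that distinguishes integer points in slack space. The factor δ controls the imbalances that occur while a solution is traversed. For frame matrices, only $O(\log\delta)$ vertices carry an imbalance from one block to the next, and this yields polynomial dependence on Δ. Because the network is exact on integer points, a linear objective can be optimized over $P(A,b)\cap\mathbb Z^n$ by a shortest path computation. Under the input assumptions of Theorem 1, this takes time polynomial in Δ and the encoding length.

Theorem 1 widens the class of matrices in [1], but it does not lower the exponent of $n$. It also leaves the optimal exponent of δ undetermined. Proposition 18 shows that this exponent is positive, while the value proved here is large. Does $O(\Delta n^2)$ hold for all coframe cones, including those with $n<\delta^{c-1}$? Can the exponent of $m$ in Theorem 3 be made independent of the number of additional inequalities?

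## REFERENCES

[1] Avinash Bhardwaj. Small extended formulations for group-constrained flows and cographic integer hulls. Preprint, 4 October 2026.

[2] Robert E. Bixby and William H. Cunningham. Converting linear programs to network problems. *Mathematics of Operations Research*, 5(3):321–357, 1980.

[3] Otakar Borůvka. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti*, 3:37–58, 1926.

[4] Thomas H. Brylawski and Dean Lucas. Uniquely representable combinatorial geometries. In *Teorie Combinatorie*, pages 83–104. Accademia Nazionale dei Lincei, 1976.

[5] Alfonso Cevallos, Stefan Weltge, and Rico Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of the Twenty-Ninth Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 788–807. SIAM, 2018.

[6] M. Cherniavskii, D. Gribanov, D. Malyshev, and P. M. Pardalos. Delta-modular ILP problems of bounded codimension, discrepancy, and convolution. arXiv:2405.17001, 2024.

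[7] Michele Conforti, Samuel Fiorini, Tony Huynh, and Stefan Weltge. Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. *Mathematical Programming*, 192:547–566, 2022.

[8] Friedrich Eisenbrand and Robert Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1):5:1–5:14, 2020.

[9] Samuel Fiorini, Gwenaël Joret, Stefan Weltge, and Yelena Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. *Journal of the ACM*, 72(1):3:1–3:50, 2025. Numbering as in arXiv:2106.05947.

[10] Ralph E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2(4):451–558, 1969.

[11] Dmitry Gribanov, Ivan Shumilov, Dmitry Malyshev, and Panos Pardalos. On Δ-modular integer linear problems in the canonical form and equivalent problems. *Journal of Global Optimization*, 88(3):591–651, 2024.

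[12] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14(2):125–126, 1980.

[13] Xinrui Jia, Ola Svensson, and Weiqiang Yuan. The exact bipartite matching polytope has exponential extension complexity. In *Proceedings of the 2023 Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 1635–1654. SIAM, 2023.

[14] Daniel J. Kleitman and Douglas B. West. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics*, 4(1):99–106, 1991.

[15] James Oxley. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

[16] Joseph Paat, Zach Walsh, and Luze Xu. Extended formulations for the integer hull of strictly Δ-modular cographic polyhedral cones. *Operations Research Letters*, 60:107235, 2025.

[17] Wolfgang M. Schmidt. On heights of algebraic subspaces and diophantine approximations. *Annals of Mathematics*, 85(3):430–472, 1967.

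[18] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
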